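# A Short Proof of Support Consistency for Direct Sparse-Change Learning in Markov Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Suzuki, Relator, Sese, Sugiyama and Fukumizu proved that a penalized density ratio estimator identifies the $d$ changed edges between two Markov networks on $m$ nodes from $n_p=\Omega(d^2\log m)$ and $n_q=\Omega(n_p^2)$ samples, even if the ratio is unbounded. We give a short, self-contained proof of this theorem in two steps. A large gradient at the true parameter would make one of finitely many fixed parameters fit much better than the truth, which is unlikely because a likelihood ratio has mean one. If the gradient is small, a single Taylor expansion shows that a minimizer over a small ball is the unique global solution. The proof has explicit constants, needs a weaker signal condition, and removes one term from the error probability.

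## 1. Introduction

When a system is observed under two conditions, the object of interest is often the short list of interactions that differ between them. A treatment may rewire a few links of a large biological network and leave the others intact. If each condition is described by a pairwise Markov network (MN), the task is to find the support of the difference of two parameter vectors, neither of which need be sparse.

Liu et al. [9] estimate this difference directly. They fit the ratio of the two densities by the Kullback–Leibler importance estimation procedure (KLIEP) with a group-lasso penalty. Support consistency of this estimator is the main theorem of [10]. Its proof uses the primal-dual witness method [14, 12] and consists of a block calculation, four lemmas and two auxiliary propositions. The review [8] restates the theorem and refers to the same method. We know of no other proof.

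The witness method has been developed for general M-estimators in [6, 7]. These results are deterministic. They assume a bound on the gradient at the true parameter, which for KLIEP is the delicate part, since the gradient is not an average of independent terms. Fazayeli and Banerjee [4] study that gradient for Ising models by generic chaining and obtain $\ell_2$ error bounds rather than support recovery. Later work treats inference [5] and the existence of the estimator [1].

In this paper, we prove the main theorem of [10] from two short lemmas. The first replaces concentration of the gradient by a comparison of *values of the loss* at fixed test points. The second confines the candidate solution to a ball from the start, so that the Taylor remainder is small before anything is known about the estimation error. Nothing is imported from the works above.

Section 2 recalls the estimator and Section 3 states the theorem. Section 4 derives it from the two lemmas, which are proved in the Appendix. Section 5, which the proof does not use, examines the form of the hypotheses. Section 6 compares the argument with earlier ones.

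## 2. Direct Change Learning by Density Ratio Estimation

### 2.1 Problem Formulation

Let $P$ and $Q$ be pairwise MNs on $m\ge2$ discrete or continuous variables, with densities $p$ and $q$. We observe i.i.d. samples $x_p^{(1)},\dots,x_p^{(n_p)}$ from $P$ and $x_q^{(1)},\dots,x_q^{(n_q)}$ from $Q$. Put

$$E=\{(u,v):1\le v\le u\le m\},\qquad D=|E|=\frac{m^2+m}{2}\ge3 .$$

Each $t=(u,v)\in E$ carries a feature $f_t(x)=\psi(x_u,x_v)\in\mathbb R^b$ and a parameter block $\theta_t\in\mathbb R^b$. Stacking the blocks gives $f(x),\theta\in\mathbb R^{bD}$. The model for $p/q$ is

$$r(x;\theta)=\frac{e^{\langle\theta,f(x)\rangle}}{N(\theta)},\qquad N(\theta)=\mathbb E_q\,e^{\langle\theta,f(x)\rangle}.$$

### 2.2 The Penalized Estimator

The KLIEP loss is

$$\ell(\theta)=-\frac1{n_p}\sum_{i=1}^{n_p}\langle\theta,f(x_p^{(i)})\rangle+\log\Big(\frac1{n_q}\sum_{j=1}^{n_q}e^{\langle\theta,f(x_q^{(j)})\rangle}\Big).$$

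With $\|\cdot\|$ the Euclidean norm, the estimator $\hat\theta$ minimizes

$$F(\theta)=\ell(\theta)+\lambda\sum_{t\in E}\|\theta_t\|.$$

The Hessian $\nabla^2\ell(\theta)$ is the covariance matrix of the points $f(x_q^{(j)})$ under weights proportional to $e^{\langle\theta,f(x_q^{(j)})\rangle}$. Hence $\ell$ is convex. Since all the weights are positive, the null space of the Hessian does not depend on $\theta$.

## 3. Support Consistency of the Estimator

### 3.1 Notations

For the true parameter $\theta^*$, let $S=\{t:\theta_t^*\ne0\}$, $S^c=E\setminus S$ and $d=|S|$. The support of $\hat\theta$ is $\hat S$. Subscripts select blocks of vectors, gradients and matrices. We write

$$\mathcal I=\nabla^2\ell(\theta^*),\qquad B=\{\theta:\|\theta-\theta^*\|\le\|\theta^*\|\},\qquad \|w\|_*=\max_t\|w_t\|.$$

For a matrix $Y$, let $\|Y\|_1$ be the sum of the absolute values of its entries, so that $\|Yw\|\le\|Y\|_1\|w\|_*$.

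### 3.2 Assumptions

The five assumptions are those of [10].

**Assumption 1 (Dependency).** The smallest eigenvalue of $\mathcal I_{SS}$ is at least $\lambda_{\min}>0$.

**Assumption 2 (Incoherence).** $\|\mathcal I_{tS}\mathcal I_{SS}^{-1}\|_1\le1-\alpha$ for all $t\in S^c$, where $0<\alpha\le1$.

**Assumption 3 (Smooth Loss).** For all $\theta\in B$ and $t\in E$, the spectral norms of the matrix $\nabla^2\ell(\theta)$ and the tensor $\nabla_t\nabla^2\ell(\theta)$ are at most $\lambda_{\max}$ and $\lambda_3$, respectively.

**Assumption 4 (Correct Model).** $p(x)=r(x;\theta^*)q(x)$.

**Assumption 5 (Smooth Density Ratio).** For all $\theta\in B$, the ratio $r(\cdot\,;\theta)$ is defined and
$$\mathbb E_q\exp\big(a(r(x;\theta)-1)\big)\le\exp(10a^2)\qquad\text{for all }a\in\mathbb R.$$

The constants $\lambda_{\min},\alpha,\lambda_{\max},\lambda_3$ are deterministic, but Assumptions 1–3 concern the sample. We denote by $\mathcal A$ the event that all three hold.

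### 3.3 Sufficient Conditions for Change Detection

Define

$$\kappa=\frac{\alpha}{8(2-\alpha)},\qquad M_1=\lambda_{\max}b+2,\qquad g(m)=\frac{\log(2D)}{(\log D)^2}.$$

**Theorem 1.** *Let Assumptions 4 and 5 hold. Suppose that*

$$\min_{t\in S}\|\theta_t^*\|>\frac{2\sqrt d\,\lambda}{\lambda_{\min}},\tag{1}$$

$$\frac{8(2-\alpha)}{\alpha}\sqrt{\frac{M_1\log D}{n_p}}\le\lambda\le\frac{4(2-\alpha)M_1}{\alpha}\min\Big(\frac{\|\theta^*\|}{\sqrt b},1\Big).\tag{2}$$

*Write $\lambda=C\sqrt{(\log D)/n_p}$ and set*

$$L_1=\Big(\frac{C\lambda_3}{\kappa\lambda_{\min}^2}\Big)^2,\qquad M_2=10\Big(16+\frac{M_1^2}{\lambda_{\max}}\Big)^2,\qquad K_1=\frac{\kappa^2}{\lambda_{\max}}.$$

*If $n_p\ge L_1d^2\log D$ and $n_q\ge M_2n_p^2g(m)$, then with probability at least*

$$\mathbb P(\mathcal A)-\exp(-K_1\lambda^2n_p)$$

*both of the following hold:*

- *$F$ has exactly one minimizer $\hat\theta$;*
- *$\hat S=S$, and therefore $\hat S^c=S^c$.*

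### 3.4 Discussions

Theorem 1 of [10] has the same range (2) and the same form of the sample size conditions. It assumes $\mathbb P(\mathcal A)=1$ and $\min_{t\in S}\|\theta^*_t\|\ge10\sqrt d\,\lambda/\lambda_{\min}$, and gives the same conclusions with probability at least

$$1-\exp(-K_1\lambda^2n_p)-4\exp(-K_2dn_q\lambda^4).$$

It therefore follows from Theorem 1, with any $K_2>0$.

The constants are left unspecified in [10], and ours play the same roles as in the proof given there. That proof needs $M_2$ large enough to absorb a union bound. It obtains $L_1$ by writing $\lambda=C\sqrt{(\log D)/n_p}$ and requiring $d\lambda\le\kappa\lambda_{\min}^2/(50\lambda_3)$ [10, Section 4.2]. Our condition on $n_p$ is equivalent to the weaker requirement

$$d\lambda\le\kappa\lambda_{\min}^2/\lambda_3.\tag{3}$$

In both proofs, then, $L_1$ depends on the tuning constant $C$. Section 5 shows that this cannot be avoided.

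## 4. Proof of Support Consistency

### 4.1 The Two Steps of the Proof

Throughout, put

$$\gamma=\kappa\lambda\le\frac\lambda8,\qquad \varepsilon=\frac{\gamma^2}{2\lambda_{\max}},\qquad \eta=\frac{\varepsilon}{2+\varepsilon}.$$

The first lemma says that the gradient at the truth is rarely large.

**Lemma 1.** *Let Assumptions 4 and 5 hold, and let $3\gamma\le\lambda_{\max}\|\theta^*\|$. Then*

$$\mathbb P\big(\mathcal A\text{ and }\|\nabla\ell(\theta^*)\|_*\ge6\gamma\big)\le3^bD\,\big(e^{-8n_p\varepsilon}+2e^{-n_q\eta^2/40}\big).$$

The second lemma is deterministic and says that a small gradient suffices.

**Lemma 2.** *Let $d\ge1$ and let (1) and (3) hold. If $\mathcal A$ occurs and $\|\nabla\ell(\theta^*)\|_*<6\gamma$, then $F$ has exactly one minimizer, and its support is $S$.*

The proofs are in Appendices A.1 and A.2.

### 4.2 Sample Complexity

To prove Theorem 1, it remains to insert the sample sizes. By (2), $\lambda>0$ and $\theta^*\ne0$, so $d\ge1$. We may assume that $\mathcal A$ is nonempty, and then $\lambda_{\min}\le\lambda_{\max}$. Now (1) gives $3\gamma\le\lambda\le\lambda_{\max}\|\theta^*\|$, so both lemmas apply.

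The two sides of (2) give

$$2n_p\varepsilon\ge b\log D,\qquad \varepsilon\le\frac{M_1^2}{8\lambda_{\max}}.$$

By the first inequality, $n_q\ge M_2n_p^2/\log D\ge M_2n_p/(2\varepsilon)$. By the second, $M_2\ge640(2+\varepsilon)^2$. Together these give $n_q\eta^2/40\ge8n_p\varepsilon$. Since $D\ge3$, the bound in Lemma 1 is at most

$$3^{b+1}D\,e^{-8n_p\varepsilon}\le D^{3b}e^{-8n_p\varepsilon}\le e^{-2n_p\varepsilon}=\exp(-K_1\lambda^2n_p).$$

On the rest of $\mathcal A$, Lemma 2 gives both conclusions. ∎

## 5. Analysis of Assumptions

We have treated Assumptions 1–3 as an event, whereas [10] imposes them almost surely. The reason is that the almost sure form cannot be met.

**Proposition 1.** *If $d\ge1$, then Assumption 1 fails with positive probability, for every $Q$, $n_q$ and $\lambda_{\min}>0$.*

Taken literally, the almost sure statement is therefore true for any choice of constants, but only vacuously. Our proof makes no use of this. The review [8] likewise allows Assumption 1 to fail with some probability.

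Once this relaxation is made, one may ask whether a single $L_1$ can serve the whole range (2). It cannot, even under the stronger signal condition of [10].

**Proposition 2.** *There are fixed $P$, $Q$, $\lambda$ and constants $\lambda_{\min},\alpha,\lambda_{\max},\lambda_3$ with the following properties. Assumptions 4 and 5 hold, $\min_{t\in S}\|\theta_t^*\|\ge10\sqrt d\,\lambda/\lambda_{\min}$, and (2) holds for all large $n_p$. As $n_p,n_q\to\infty$, we have $\mathbb P(\mathcal A)\to1$, but $\mathbb P(\hat S=S)\to0$.*

The proofs are in Appendices A.3 and A.4. For the same $P$ and $Q$, with $\lambda=C\sqrt{(\log D)/n_p}$ and a fixed $C\ge\sqrt{M_1}/\kappa$, Theorem 1 gives recovery with probability tending to one. In particular, Theorem 1 is not vacuous.

## 6. Discussion

### 6.1 Comparison of the Gradient Bounds

Lemma 2 of [10] first controls increments of the empirical log-normalizer. It then conditions on the resulting events, bounds the moment generating function of the gradient along sign vectors, and optimizes a Chernoff bound.

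Our Lemma 1 owes two ingredients to that proof: the change of measure from $P$ to $Q$, and the use of the Hessian bound. A related argument for logistic regression appears in [2]. Here the Hessian bound is applied before any probability is computed. What remains is the identity (4) below, each term of which involves only one sample. No conditioning or moment generating function of the gradient is needed, and the two samples need not even be independent of each other.

The tools are classical: the descent inequality for smooth functions [11], a volumetric net [13], and Markov's inequality for a likelihood ratio (see, e.g., [15]).

### 6.2 Comparison with the Primal-Dual Witness Proofs

Solving the problem on $S$ and checking the other blocks by incoherence is the idea of [14, 12], and we keep it. Localizing a penalized likelihood to a ball around the truth is also familiar [3]. The saving comes from the order of the steps.

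The proofs in [10] and [6] first bound the error of the restricted estimator, which takes a lower bound on the Hessian throughout a neighborhood of $\theta^*$. They then use the error bound to control a Taylor remainder, and they handle other minimizers through dual variables.

In Lemma 2, the radius of the ball controls the remainder at the outset. One expansion then gives both the error bound and the inequality on $S^c$, with the eigenvalue bound used only at $\theta^*$. The penalty is differentiable on the ball, so no subgradients appear. Compactness gives existence, which is not automatic for KLIEP [1]. In all, our proof uses two Taylor expansions, where [10] uses five Taylor or mean value expansions and an eigenvalue perturbation bound.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Take a maximal set of unit vectors in $\mathbb R^b$ with mutual distances greater than $1$. It has at most $3^b$ elements, because the balls of radius $1/2$ around them are disjoint and lie in a ball of radius $3/2$. By maximality, every unit vector is within distance $1$ of some element, and so has inner product at least $1/2$ with it. Place a copy of this set in each of the $D$ blocks, padded with zeros. This gives a nonrandom set $U$ of at most $3^bD$ unit vectors with $\max_{u\in U}\langle u,w\rangle\ge\|w\|_*/2$ for all $w$.

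*A large gradient makes a test point beat the truth.* Let $h=3\gamma/\lambda_{\max}$. By hypothesis, the test points $\theta^*-hu$, $u\in U$, lie in $B$. On the event in the lemma, some $u\in U$ has $\langle u,\nabla\ell(\theta^*)\rangle\ge3\gamma$. Taylor's theorem and Assumption 3 then give

$$\ell(\theta^*)-\ell(\theta^*-hu)\ge3\gamma h-\tfrac12\lambda_{\max}h^2=9\varepsilon.$$

*A fixed point rarely beats the truth.* Fix $\theta\in B$ and let $\bar r(\theta)=\frac1{n_q}\sum_jr(x_q^{(j)};\theta)$. Then

$$\ell(\theta^*)-\ell(\theta)=\frac1{n_p}\log\prod_{i=1}^{n_p}\frac{r(x_p^{(i)};\theta)}{r(x_p^{(i)};\theta^*)}+\log\frac{\bar r(\theta^*)}{\bar r(\theta)},\tag{4}$$

since the normalizers $N(\theta)$ and $N(\theta^*)$ cancel between the two terms.

By Assumption 4, each of the independent factors in the product has mean $\mathbb E_q\,r(x;\theta)=1$. By Markov's inequality, the first term of (4) is at least $8\varepsilon$ with probability at most $e^{-8n_p\varepsilon}$.

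By Assumption 5 and Chernoff's bound with $a=\pm\eta/20$, each of the events $\bar r(\theta^*)\ge1+\eta$ and $\bar r(\theta)\le1-\eta$ has probability at most $e^{-n_q\eta^2/40}$. Outside them, the second term of (4) is less than

$$\log\frac{1+\eta}{1-\eta}=\log(1+\varepsilon)\le\varepsilon.$$

Hence $\mathbb P\big(\ell(\theta^*)-\ell(\theta)\ge9\varepsilon\big)\le e^{-8n_p\varepsilon}+2e^{-n_q\eta^2/40}$. A union bound over the test points proves the lemma. ∎

### A.2 Proof of Lemma 2

Let $\rho=2\sqrt d\,\lambda/\lambda_{\min}$, and let $\hat\theta=\theta^*+\delta$ minimize $F$ over the compact set

$$\{\theta:\ \theta_{S^c}=0,\ \|\theta-\theta^*\|\le\rho\}.$$

By (1), this set lies in $B$ and each of its points has support exactly $S$. In particular, $F$ is differentiable there in the coordinates $\theta_S$. Taylor's theorem with integral remainder, Assumption 3 and (3) give

$$z:=\nabla\ell(\hat\theta)=\mathcal I\delta+e,\qquad \|e\|_*<6\gamma+\tfrac12\lambda_3\rho^2\le8\gamma.\tag{5}$$

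Thus $\nabla_SF(\hat\theta)=\mathcal I_{SS}\delta_S+v$, where $v_t=e_t+\lambda\hat\theta_t/\|\hat\theta_t\|$ for $t\in S$, and $\|v\|_*<\lambda+8\gamma\le2\lambda$.

*The radius constraint is inactive.* Moving from $\hat\theta$ toward $\theta^*$ cannot decrease $F$. With Assumption 1, this gives

$$0\ge\langle\delta_S,\nabla_SF(\hat\theta)\rangle\ge\lambda_{\min}\|\delta\|^2-\sqrt d\,\|v\|_*\|\delta\|.$$

Hence $\|\delta\|<\rho$, and so $\nabla_SF(\hat\theta)=0$. This means that $z_t=-\lambda\hat\theta_t/\|\hat\theta_t\|$ for $t\in S$, and that $\delta_S=-\mathcal I_{SS}^{-1}v$. For $t\in S^c$, (5) and Assumption 2 now give

$$\|z_t\|=\|e_t-\mathcal I_{tS}\mathcal I_{SS}^{-1}v\|<8\gamma+(1-\alpha)(\lambda+8\gamma)=\lambda,\tag{6}$$

where the last equality is $8(2-\alpha)\gamma=\alpha\lambda$.

*Every other point is worse.* Since $\langle z,\hat\theta\rangle=-\lambda\sum_t\|\hat\theta_t\|$, every $\theta\in\mathbb R^{bD}$ satisfies

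$$F(\theta)-F(\hat\theta)=\big[\ell(\theta)-\ell(\hat\theta)-\langle z,\theta-\hat\theta\rangle\big]+\sum_{t\in E}\big(\lambda\|\theta_t\|+\langle z_t,\theta_t\rangle\big).$$

The bracket is nonnegative by convexity, and each summand is nonnegative because $\|z_t\|\le\lambda$. If $\theta_{S^c}\ne0$, some summand is positive by (6). If $\theta_{S^c}=0$ and $\theta\ne\hat\theta$, then by Assumption 1 the vector $\theta-\hat\theta$ lies outside the common null space of the Hessians (Section 2.2). So $\ell$ is strictly convex in that direction and the bracket is positive. Thus $\hat\theta$ is the only minimizer of $F$. ∎

### A.3 Proof of Proposition 1

Countably many balls of radius $\sqrt{\lambda_{\min}}/2$ cover $\mathbb R^{bd}$, so one of them contains $f_S(x)$ with positive $Q$-probability. With positive probability, it contains all $n_q$ points $f_S(x_q^{(j)})$. Every weighted covariance matrix of these points, including $\mathcal I_{SS}$, then has spectral norm at most $\lambda_{\min}/4$. ∎

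### A.4 Proof of Proposition 2

Take $m=2$, $b=1$, $x\in\{0,1\}^2$ and $\psi(x_u,x_v)=|x_u-x_v|$. This is the two-node Ising model, and its only nonzero feature is $\phi=|x_1-x_2|$. Put $\tau=e^{-80}$ and choose $Q$ with $\pi_q:=Q(\phi=1)=\tau e^{-1/\tau}$. Let $\theta^*_{2,1}=20$, let the other coordinates of $\theta^*$ be zero, and define $P$ by Assumption 4. Then $d=1$, and $\pi_p:=P(\phi=1)$ satisfies $\pi_q<\pi_p\le e^{20}\pi_q<1/2$.

*Assumption 5.* For $\theta\in B$ we have $0\le\theta_{2,1}\le40$, so $r(x;\theta)-1=c(\phi-\pi_q)$ with $0\le c\le e^{40}$. It therefore suffices to show that

$$\log\mathbb E_q\,e^{y(\phi-\pi_q)}\le\tau y^2\qquad\text{for all }y\in\mathbb R.$$

If $|y|\ge1/\tau$, the left side is at most $|y|\le\tau y^2$. Otherwise it is at most $\pi_q(e^y-1-y)\le\pi_qe^{1/\tau}y^2=\tau y^2$.

*Assumptions 1–3.* The only possibly nonzero second and third derivatives of $\ell$ are the variance and the third central moment of a Bernoulli variable. So we may take $\lambda_{\max}=\lambda_3=1$. Since $\mathcal I_{tS}=0$ for $t\in S^c$, we may take $\alpha=1$. By the law of large numbers, $\mathcal I_{SS}\to\pi_p(1-\pi_p)>\pi_p/2$. With $\lambda_{\min}=\pi_p/2$, we get $\mathbb P(\mathcal A)\to1$.

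*Failure of recovery.* Let $\lambda=\pi_p$. Then $10\sqrt d\,\lambda/\lambda_{\min}=20=\theta^*_{2,1}$, and (2) holds for large $n_p$. However, $\|\nabla\ell(0)\|_*\to\pi_p-\pi_q<\lambda$ in probability, and convexity gives

$$F(\theta)-F(0)\ge\big(\lambda-\|\nabla\ell(0)\|_*\big)\sum_t\|\theta_t\|.$$

With probability tending to one, the only minimizer is therefore $\hat\theta=0$, whose support is not $S$. ∎
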